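\documentclass[11pt, oneside]{article}

\usepackage{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\inner}[2]{\langle #1,#2 \rangle}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\rmd}{\,\mathrm{d}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\rank}{rank}

\title{Iteration complexity of low-rank truncated Newton methods\\
for parameter-dependent equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many iterations Newton's method needs when it is applied to $Q$ instances of a parameter-dependent equation at once, each iterate being truncated to rank $M$ by a singular value decomposition (SVD). We assume that the increments are exact, that all instances satisfy a quadratic Newton estimate with the same small constant on a ball containing the initial guess, and that the solution is bounded and within $\delta/4$ of rank $r\le M/2$. The worst-case number of iterations for a mean-square error $\delta$ is found up to constant factors for all $\delta$, $r$, $M$ and $Q$. Let $\lambda=\log_2(1/\delta)$, so that $\log_2\lambda+O(1)$ iterations suffice without truncation. When $Q$ is unrestricted, the number is $r\log_2\lambda+O(1)$ for fixed $r$ and $M$, and it is of order $\lambda\log\log\lambda/\log\lambda$ for $M=2r$ and $r\ge\lambda/\log_2\lambda$. The lower bounds hold for every rule for selecting ranks up to $M$, and for soft thresholding to such ranks. We then show that an SVD with reweighted samples, under the same assumptions and with the same rank, reaches the error $\delta$ in $\lceil\log_2\lambda\rceil$ iterations. A smooth example with one Gaussian parameter exhibits an exponential gap between the two truncations.
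\end{abstract}

\section{Introduction}
\label{sec:introduction}

This paper is concerned with low-rank solvers for a family of nonlinear equations
\begin{equation}
\label{eq:problem}
R(u(\xi);\xi)=0,\qquad \xi\in\Xi,
\end{equation}
where $\Xi$ is a large set of $Q$ parameter values and the solution, seen as a matrix with columns $u(\xi)$, is close to a matrix of rank $r$. Giraldi and Nouy~\cite{GN} run Newton's method for all $\xi$ at once and compress each iterate. With exact increments, their iteration reads
\begin{equation}
\label{eq:intro_iteration}
u^0=0,\qquad u^{k+1}=\Pi\bigl(u^k-R'(u^k;\cdot)^{-1}R(u^k;\cdot)\bigr),
\end{equation}
where $\Pi$ is a truncated SVD. Using the theory of inexact Newton methods~\cite{Dembo}, they show that a convergent sequence of iterates has order two if the truncation errors are of the order of the squared residual~\cite[Theorem~5.1]{GN}. That result concerns a fixed set $\Xi$ and places no bound on the ranks. The method, however, is intended for large $Q$ and small ranks. We therefore ask the following question. \emph{How many iterations does~\eqref{eq:intro_iteration} need if the ranks may not exceed $M$, and can one keep both the rank of the solution and the speed of Newton's method, uniformly in $Q$?}

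Hackbusch, Khoromskij and Tyrtyshnikov~\cite{HKT} proved that a quasi-optimal truncation preserves the order of an iteration near a structured solution; see also~\cite{MZ} for stochastic systems. This principle requires the iteration to be superlinear in the norm used for truncation. The SVD works in the mean-square norm over $\Xi$, in which the constant of the quadratic Newton estimate can grow like $\sqrt Q$. This is the norm gap known from Newton methods for superposition operators~\cite{Ulbrich}. The principle thus applies only once the error is of order $Q^{-1/2}$, and it yields no analogue of mesh independence~\cite{ABPR}. For linearly convergent iterations, the relation between ranks and convergence is studied in~\cite{BS,HU}. Recent work on nonlinear problems includes inexact Newton solvers in tensor formats~\cite{SGR} and Riemannian optimization for~\eqref{eq:problem}~\cite{SV}. We know of no earlier lower bound on the number of iterations of~\eqref{eq:intro_iteration}.

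We answer the question for problems on which Newton's method converges quadratically from the first step, uniformly in $\xi$ (Assumptions (A1) and (A2) below). Throughout the paper, $\log$ is the logarithm in base $2$, $\delta\in(0,1/4]$ is the target mean-square error, and $\lambda=\log(1/\delta)$. Suppose that the solution is within $\delta/4$ of rank $r$ and that $M\ge 2r$. We prove that the worst-case number of iterations with rank-$M$ truncation is, up to constant factors,
\begin{equation}
\label{eq:count}
\log\lambda+\Lambda\,\frac{\log\gamma}{\gamma},
\end{equation}
where
\begin{equation}
\label{eq:parameters}
\Lambda=\max\Bigl\{2,\min\Bigl\{\lambda,\log\frac QM\Bigr\}\Bigr\},\qquad
\gamma=\min\Bigl\{\Lambda,\max\Bigl\{\frac\Lambda r,\log\frac{\Lambda M}{r}\Bigr\}\Bigr\}.
\end{equation}
The first term is the count of Newton's method. The second is caused by the SVD, and it can be as large as $\lambda\log\log\lambda/\log\lambda$. For fixed $r$ and unrestricted $Q$, the count is $r\log\lambda+O(1)$, as for $r$ Newton solves performed one after the other. This remains true for ranks as large as $M=\delta^{-1/r}$.

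The reason is that the SVD does not distinguish the solution from the iteration error. A small error on many samples can occupy all $M$ retained directions, in which case a smaller group of samples is reset to zero. When this group is finally retained, its Newton iteration starts from the beginning, and its error hides a still smaller group.

The loss can be removed without raising the rank. If each iterate is truncated by an SVD with suitably weighted samples, then $\lceil\log\lambda\rceil$ iterations suffice under the same assumptions, for all $Q$ and $r$. The weights solve a convex problem and require no evaluation of the residual.
\bigskip

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower estimates. They are combined in Section~\ref{sec:complexity}, where we also treat quadratic tolerances as in~\cite{GN}, with no bound on the ranks. The reweighted truncation is the subject of Section~\ref{sec:weighted}, and Section~\ref{sec:example} gives an example with a Gaussian parameter.

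\section{Truncated Newton iterations}
\label{sec:setting}

Let $(\Xi,\mu)$ be a probability space and $H$ a real separable Hilbert space with norm $|\cdot|$. The setting of~\cite{GN} is $H=\bR^N$ with the uniform measure on a finite set. All maps are assumed measurable. For a scalar or $H$-valued function $v$ on $\Xi$, we write $\norm{v}_q=(\int|v|^q\rmd\mu)^{1/q}$ and $\norm{v}=\norm{v}_2$. The Hilbert--Schmidt norm of an operator is denoted by $\norm{\cdot}_F$.

A function $v\in L^2(\mu;H)$ is identified with the operator $f\mapsto\int fv\rmd\mu$ from $L^2(\mu)$ to $H$. Its singular values are $\sigma_1(v)\ge\sigma_2(v)\ge\dots$, and its singular vectors in $H$ are the eigenvectors of $\cC(v)=\int v\otimes v\rmd\mu$. The error of its best approximation of rank $j$ is
\[
\tau_j(v)=\Bigl(\sum_{i>j}\sigma_i(v)^2\Bigr)^{1/2}.
\]
For the solution $u$, we simply write $\sigma_j$ and $\tau_j$.

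Let $T(v;\xi)=v-R'(v;\xi)^{-1}R(v;\xi)$. We fix $\kappa\in(0,2^{-7}]$ and assume that for all $\xi\in\Xi$,
\begin{itemize}
\item[(A1)] $R(u(\xi);\xi)=0$ and $|u(\xi)|\le1$,
\item[(A2)] if $|v-u(\xi)|\le2$, then $T(v;\xi)$ is defined and $|T(v;\xi)-u(\xi)|\le\kappa|v-u(\xi)|^2$.
\end{itemize}
We consider iterations of the form
\begin{equation}
\label{eq:iteration}
u^0=0,\qquad w^k(\xi)=T(u^k(\xi);\xi),\qquad u^{k+1}(\xi)=S_kw^k(\xi),
\end{equation}
where $S_k$ is a self-adjoint operator on $H$, independent of $\xi$, with $0\le S_k\le I$. The \emph{standard truncation of rank $M$} is the choice $S_k=P_k$, the orthogonal projector on $M$ leading singular vectors of $w^k$. Ties are broken arbitrarily, and $P_k=I$ if $\dim H\le M$. More generally, $S_k$ is a \emph{spectral truncation of rank at most $M$} if its range is contained in the range of such a projector. This covers hard and soft thresholding with any choice of thresholds that keeps at most $M$ singular values, even a choice that uses the exact solution.

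We denote the errors after and before truncation by
\[
e_k(\xi)=|u^k(\xi)-u(\xi)|,\qquad a_k(\xi)=|w^k(\xi)-u(\xi)|,\qquad E_k=\norm{e_k}.
\]
Since $u^{k+1}-u=S_k(w^k-u)-(I-S_k)u$, an induction shows that~\eqref{eq:iteration} is well defined and that
\begin{equation}
\label{eq:pointwise}
e_0\le1,\qquad a_k\le\kappa e_k^2,\qquad e_{k+1}\le a_k+|(I-S_k)u|\le2.
\end{equation}
The \emph{number of iterations} is the first $k$ such that $E_k\le\delta$.

\section{Convergence with the standard truncation}
\label{sec:upper}

In this section, we use the standard truncation of rank $M\ge2r$, with $r\ge1$, and we write $P_k^\perp=I-P_k$. We have $\tau_r(w^k)\le\norm{a_k}+\tau_r$ and $\norm{a_k}\le2\kappa E_k$. The optimality of the SVD then gives linear convergence,
\begin{equation}
\label{eq:linear}
\norm{P_k^\perp u}\le E_{k+1}\le2\norm{a_k}+\tau_r\le\max\{E_k/4,\,2\tau_r\}.
\end{equation}
Since $(M+1-r)\sigma_{M+1}(w^k)^2\le\tau_r(w^k)^2$, we also have
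\begin{equation}
\label{eq:threshold}
\sigma_{M+1}(w^k)\le\sqrt{2/M}\,(\norm{a_k}+\tau_r).
\end{equation}
We identify two situations in which the error decreases faster than~\eqref{eq:linear} indicates.

\subsection{Convergence between consecutive singular values}

The first lemma gives quadratic convergence as long as the truncation error is controlled pointwise, apart from a fixed term of small mean-square norm.

\begin{lemma}
\label{lem:quadratic}
Let $\sigma>0$ and $\tau_r\le t\le\sigma$, and let $y:\Xi\to[0,1]$ satisfy $\norm y\le t$. Assume that
\begin{equation}
\label{eq:hyp_quadratic}
e_{m+1}\le a_m+\frac{2\norm{a_m}+\tau_r}{\sigma}+y\qquad\text{for all }m.
\end{equation}
If $E_k\le2\sigma$, then $E_{k+l}\le4\max\{2^{-2^l}\sigma,t\}$ for all $l\ge0$.
\end{lemma}

\begin{proof}
Let $s_l=4\max\{2^{-2^l},t/\sigma\}$. We show that $e_{k+l}\le s_l+2y$ and $E_{k+l}\le\sigma s_l$. This holds for $l=0$, since $s_0\ge2$. If it holds for $l$, then with $m=k+l$,
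\[
a_m\le\kappa(s_l+2y)^2\le2\kappa s_l^2+y,\qquad
\norm{a_m}\le\kappa\norm{e_m(s_l+2y)}\le\kappa\sigma s_l^2+4\kappa t.
\]
Hence $2\norm{a_m}+\tau_r\le2\kappa\sigma s_l^2+2t$. By~\eqref{eq:linear} and~\eqref{eq:hyp_quadratic}, both $E_{m+1}/\sigma$ and $e_{m+1}-2y$ are at most
\[
4\kappa s_l^2+2t/\sigma\le\max\{s_l^2/4,\,4t/\sigma\}\le s_{l+1}.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:first}
Let $\Lambda\ge2$ and $\tau_r\le2^{-\Lambda}/4$. Then $E_k\le2^{-\Lambda}$ for some $k\le r\bigl(2+\log(3+\Lambda/r)\bigr)$.
\end{proposition}

\begin{proof}
Let $t_j=\max\{\tau_j,2^{-\Lambda}/4\}$, so that $E_0\le t_0\le1$ and $4t_r=2^{-\Lambda}$. Let $1\le j\le r$ and suppose that $E_k\le4t_{j-1}$. We count the steps needed to reach $4t_j$. By~\eqref{eq:linear}, $E_{k+1}\le\max\{t_{j-1},2t_j\}$, so one step suffices if $t_{j-1}\le2t_j$.

Otherwise, let $\sigma=t_{j-1}/2>t_j$. Then $E_{k+1}\le2\sigma$ and $t_{j-1}=\tau_{j-1}$, so that $\sigma_j^2=\tau_{j-1}^2-\tau_j^2\ge\sigma^2$. Let $\Pi$ be the projector on the first $j$ singular vectors of $u$. For every $m$,
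\[
\sigma_j\norm{P_m^\perp\Pi}_F\le\norm{P_m^\perp u}\le2\norm{a_m}+\tau_r.
\]
Since $|u|\le1$, it follows from~\eqref{eq:pointwise} that~\eqref{eq:hyp_quadratic} holds with $y=|(I-\Pi)u|$. By Lemma~\ref{lem:quadratic} with $t=t_j$, the error is at most $4t_j$ after $\lceil\log\log(t_{j-1}/t_j)\rceil$ further steps.

In both cases, we use at most $2+\log(1+\log(t_{j-1}/t_j))$ steps. We sum over $j$, using the concavity of the logarithm and $\sum_j\log(t_{j-1}/t_j)\le\Lambda+2$.
\end{proof}

\subsection{Convergence across a group of singular values}

For large $r$, the singular values cannot be treated one at a time. The next lemma shows that, at error level $E$, only those close to $E/\sqrt M$ can delay the iteration.

\begin{lemma}
\label{lem:window}
Let $G\ge2$ and $E>0$ be such that $E_k\le E$ and $2\tau_r\le E/G$. Assume that at most $M/G^2$ indices $j\le r$ satisfy
\begin{equation}
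\label{eq:window}
\frac{E}{G\sqrt M}<\sigma_j<\frac{G^2E}{\sqrt M}.
\end{equation}
Then $E_{k+l+2}\le E/G$, where $l=\lceil\log\log G\rceil$.
\end{lemma}

\begin{proof}
Let $\Pi_1$ be the projector on the singular vectors of $u$ with $j\le r$ and $\sigma_j\ge G^2E/\sqrt M$. Let $\Pi_2$ be the projector on those with $j\le r$ satisfying~\eqref{eq:window}, and let $\Pi_3=I-\Pi_1-\Pi_2$. Then
\[
\norm{\Pi_3u}^2\le\frac{rE^2}{G^2M}+\tau_r^2\le\frac{2E^2}{G^2}.
\]
Fix $m\ge k$. By~\eqref{eq:linear}, $E_m\le E$ and $\norm{P_m^\perp u}\le E$. Therefore $\norm{P_m^\perp\Pi_1}_F^2\le M/G^4$, and at most $M/G^2$ singular values of $P_m^\perp\Pi_1$ exceed $1/G$. We can thus write $P_m^\perp\Pi_1=L+L'$, where $\rank L\le M/G^2$ and $L'$ has operator norm at most $1/G$. The function $z=Lu+P_m^\perp\Pi_2u$ has rank at most $2M/G^2$, and
\[
|P_m^\perp w^m-z|\le\eta:=a_m+1/G+|\Pi_3u|.
\]
On the set $A=\{|z|>2\eta\}$, we have $\inner{P_m^\perp w^m}{z}\ge|z|^2/2$. The largest singular value of $P_m^\perp w^m$ is $\sigma_{M+1}(w^m)$, which is at most $E\sqrt{2/M}$ by~\eqref{eq:threshold}. The duality between the operator and nuclear norms gives
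\[
\tfrac12\norm{z\one_A}^2\le\int\inner{P_m^\perp w^m}{z\one_A}\rmd\mu
\le E\sqrt{2/M}\,\sqrt{2M/G^2}\,\norm{z\one_A},
\]
so that $\norm{z\one_A}\le4E/G$. Since $e_{m+1}\le a_m+|P_m^\perp w^m|\le a_m+3\eta+|z|\one_A$, we obtain
\begin{equation}
\label{eq:split}
e_{m+1}\le e_m^2/8+3/G+f_m,\qquad f_m=3|\Pi_3u|+|z|\one_A,\qquad\norm{f_m}\le9E/G.
\end{equation}

Now let $s_i=\max\{4\cdot2^{-2^i},6/G\}$ and $y_i=(e_{k+i}-s_i)_+$. We have $y_0=0$ and $s_i^2/8+3/G\le\max\{s_i^2/4,6/G\}\le s_{i+1}$. By~\eqref{eq:split} and $e_{k+i}\le2$,
\[
y_{i+1}\le(e_{k+i}^2-s_i^2)_+/8+f_{k+i}\le y_i/2+f_{k+i}.
\]
Hence $\norm{y_l}\le18E/G$. Since $s_l=6/G$,
\[
\norm{a_{k+l}}\le\kappa\norm{e_{k+l}(s_l+y_l)}\le42\kappa E/G\le E/(2G).
\]
Two applications of~\eqref{eq:linear} give $E_{k+l+1}\le2E/G$ and then $E_{k+l+2}\le E/G$.
\end{proof}

\begin{proposition}
\label{prop:second}
Let $\Lambda\ge2$, $\tau_r\le2^{-\Lambda}/4$ and $\gamma_1=\min\{\Lambda,\log(\Lambda M/r)\}$. Then $E_k\le2^{-\Lambda}$ for some $k\le C\Lambda(\log\gamma_1)/\gamma_1$, where $C$ is an absolute constant.
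\end{proposition}

\begin{proof}
Note that $\gamma_1\ge2$. If $\gamma_1<8$, the $\lceil\Lambda/2\rceil$ steps given by~\eqref{eq:linear} suffice. Otherwise, let $n=\lceil4\Lambda/\gamma_1\rceil$, $s=\Lambda/n$ and $G=2^s$. Then $n\le5\Lambda/\gamma_1$ and $1\le s\le\gamma_1/4$, so that $G^4\le\Lambda M/r$.

For $i=0,\dots,n-1$, we reduce the error bound from $E=G^{-i}$ to $G^{-i-1}$. When Lemma~\ref{lem:window} applies, this takes at most $\log s+3$ steps. Each $j$ satisfies~\eqref{eq:window} for at most three values of $i$. The lemma therefore fails to apply for at most $3rG^2/M\le3\Lambda/G^2$ values of $i$. For each of them, \eqref{eq:linear} gives the reduction in $\lceil s/2\rceil\le s$ steps. As $s\le G$, these values cost at most $3\Lambda s/G^2\le3n$ steps together. The total is at most $n(\log s+6)$.
\end{proof}

\section{Construction of slowly convergent problems}
\label{sec:lower}

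In this section, we consider the quadratic residuals
\begin{equation}
\label{eq:model}
R(v;\xi)=v-u(\xi)+\frac\kappa2|v-u(\xi)|^2g(\xi),\qquad |u(\xi)|\le1,\quad|g(\xi)|\le1.
\end{equation}
With $z=v-u(\xi)$, the differential is $R'(v;\xi)x=x+\kappa\inner zxg(\xi)$. For $|z|\le2$ it is invertible, and
\[
T(v;\xi)=u(\xi)+\frac{\kappa|z|^2}{2(1+\kappa\inner{z}{g(\xi)})}\,g(\xi).
\]
Assumptions (A1) and (A2) are thus satisfied, and every iteration~\eqref{eq:iteration} obeys
\begin{equation}
\label{eq:model_step}
w^k=u+\varphi_kg,\qquad 2\theta e_k^2\le\varphi_k\le\kappa e_k^2\le\tfrac12,\qquad\text{where }\theta=\kappa/6.
\end{equation}

\begin{remark}
The iterates stay in the ball $|z|\le2$. Outside this ball, $|z|^2$ can be replaced in~\eqref{eq:model} by a smooth function with gradient bounded by $6$. The residual is then globally Lipschitz and has a unique zero, as assumed in~\cite{GN}, and the iterates are unchanged.
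\end{remark}

\subsection{Masking of samples}

We first make sure that truncation cannot cancel the Newton error.

\begin{lemma}
\label{lem:persistence}
Let $\xi$ be such that
\begin{equation}
\label{eq:angle}
|u(\xi)|=|g(\xi)|=1,\qquad\inner{u(\xi)}{g(\xi)}\le-1/\sqrt2.
\end{equation}
For any iteration~\eqref{eq:iteration}, if $u^k(\xi)=0$, then $e_{k+i}(\xi)\ge\theta^{2^i-1}$ for all $i\ge0$.
\end{lemma}

\begin{proof}
We omit $\xi$. Since $0\le S_m\le I$, we have $|S_mw^m-w^m/2|\le|w^m|/2$. With $\varphi=\varphi_m$, it follows that
\[
e_{m+1}\ge\Bigl|u-\frac{w^m}2\Bigr|-\frac{|w^m|}2
=\frac{|u-\varphi g|-|u+\varphi g|}{2}
=\frac{-2\varphi\inner ug}{|u-\varphi g|+|u+\varphi g|}
\ge\frac{\sqrt2\,\varphi}{2\sqrt{1+\varphi^2}}\ge\frac\varphi2.
\]
Thus $e_{m+1}\ge\theta e_m^2$ for all $m$, and $e_k=1$.
\end{proof}

In particular, take a single sample with $H=\bR$, $u=1$ and $g=-1$. On this problem, every iteration~\eqref{eq:iteration} needs at least
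\begin{equation}
\label{eq:single}
\max\{1,\ \log\lambda-\log\log(1/\theta)\}
\end{equation}
steps. The next lemma shows how the error on one set of samples keeps another set at zero.

\begin{lemma}
\label{lem:masking}
Let $A,B\subset\Xi$, and let $F,V$ be closed subspaces of $H$ with $\dim F=M$. Assume that
\begin{itemize}
\item on $A$, \eqref{eq:angle} holds and $u\perp F$, and $\int_A\inner gx^2\rmd\mu\ge\alpha|x|^2$ for $x\in F$,
\item $u$ and $g$ take values in $V$ on $B$ and in $V^\perp$ outside $B$,
\item $\int_B(\inner ux^2+\inner gx^2)\rmd\mu\le\beta|x|^2$ for $x\in V$.
\end{itemize}
Let $l\ge1$ satisfy $0\le2\beta<\alpha\theta^{2^{l+1}}$. For any spectral truncations of rank at most $M$, if $u^k=0$ on $A$, then $u^{k+l}=0$ on $B$.
\end{lemma}

\begin{proof}
Let $m=k+l-1$ and $\cC=\cC(w^m)$. By Lemma~\ref{lem:persistence} and~\eqref{eq:model_step}, $\varphi_m\ge\theta^{2^l}$ on $A$. Hence $\inner{\cC x}{x}\ge\alpha\theta^{2^{l+1}}|x|^2$ for $x\in F$, and the $M$ leading eigenvalues of $\cC$ exceed $2\beta$. On the other hand, $V$ is invariant under $\cC$, and $\inner{\cC x}{x}\le2\beta|x|^2$ for $x\in V$. The $M$ leading eigenvectors are therefore orthogonal to $V$. Being self-adjoint, $S_m$ vanishes on $V$, which contains $w^m(\xi)$ for $\xi\in B$.
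\end{proof}

\subsection{A chain of groups of samples}

\begin{proposition}
\label{prop:chain}
Let $1\le n\le r\le M$ and $l\ge1$ be integers, and let $C_\kappa=3+2\log(1/\theta)$. There is an integer $D\ge2$ with
\[
\log D\le\log(Mn/r)+C_\kappa2^l,
\]
and a finite-dimensional problem~\eqref{eq:model} with at most $MD^n$ equally weighted samples and $\rank u\le r$, such that for all spectral truncations of rank at most $M$,
\[
E_k>D^{-n/2}\qquad\text{for }0\le k\le nl.
\]
\end{proposition}

\begin{proof}
Let $D$ be the smallest integer greater than $32(Mn/r)\theta^{-2^{l+1}}$. It satisfies the stated bound. Let $d=\lfloor r/n\rfloor\ge r/(2n)$. We take $H=V_1\oplus\dots\oplus V_n$, where $V_j$ has an orthonormal basis $h_{j,0},\dots,h_{j,d-1},f_{j,1},\dots,f_{j,M}$. The set $\Xi$ is the union of the groups
\[
B_j=\{(j,m,i):1\le m\le M,\ 1\le i\le D^{n-j}\},\qquad1\le j\le n.
\]
It has at most $2MD^{n-1}$ elements, and the masses $\mu_j=\mu(B_j)$ satisfy $\mu_{j+1}=\mu_j/D$ and $\mu_n\ge D^{1-n}/2$. For $\xi=(j,m,i)$, we set
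\[
u(\xi)=h_{j,\,m\bmod d},\qquad g(\xi)=(f_{j,m}-u(\xi))/\sqrt2.
\]
Then $\rank u\le nd\le r$, and~\eqref{eq:angle} holds everywhere.

For $j<n$, we apply Lemma~\ref{lem:masking} with $A=B_j$, $B=B_{j+1}$, $V=V_{j+1}$ and $F=\operatorname{span}\{f_{j,m}\}_{m\le M}$. We can take $\alpha=\mu_j/(2M)$. On $B$, each value of $u$ is taken on a fraction at most $\lceil M/d\rceil/M\le2/d$ of the samples, and $\inner gx^2\le\inner ux^2+\inner{f_{j+1,m}}{x}^2$. We can thus take $\beta=\mu_{j+1}\max\{4/d,1/M\}=4\mu_{j+1}/d$. The condition of the lemma reads $D>16(M/d)\theta^{-2^{l+1}}$, and it is satisfied.

Since $u^0=0$, it follows by induction that $u^{(j-1)l}=0$ on $B_j$ for $1\le j\le n$. For $(j-1)l\le k\le jl$, Lemma~\ref{lem:persistence} then gives
\[
E_k^2\ge\mu_j\theta^{2^{l+1}}\ge D^{1-n}\theta^{2^{l+1}}/2>D^{-n}.\qedhere
\]
\end{proof}

\section{Worst-case number of iterations}
\label{sec:complexity}

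\subsection{Truncation with bounded ranks}

Let $K(\delta,r,M,Q)$ be the largest number of iterations with the standard truncation of rank $M$, over all problems which satisfy (A1), (A2) and $\tau_r\le\delta/4$ and have at most $Q$ equally weighted samples. The dimension of $H$ is not restricted. For $Q=\infty$, any probability space is allowed.

\begin{theorem}
\label{th:main}
Let $0<\delta\le1/4$, $r\ge1$, $M\ge2r$ and $1\le Q\le\infty$, and define $\Lambda$ and $\gamma$ by~\eqref{eq:parameters}. Then
\begin{equation}
\label{eq:main}
c\Bigl(\log\lambda+\Lambda\frac{\log\gamma}\gamma\Bigr)\le K(\delta,r,M,Q)\le C\Bigl(\log\lambda+\Lambda\frac{\log\gamma}\gamma\Bigr),
\end{equation}
where $C$ is an absolute constant and $c>0$ depends only on $\kappa$. Moreover,
\begin{equation}
\label{eq:fixed_rank}
K(\delta,r,M,\infty)=r\log\lambda+O(1)\qquad\text{for }2r\le M\le\delta^{-1/r},
\end{equation}
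with a remainder bounded in terms of $r$ and $\kappa$. Each lower bound holds on a finite-dimensional problem~\eqref{eq:model} with finitely many samples and $\rank u\le r$, simultaneously for all spectral truncations of rank at most $M$.
\end{theorem}

\begin{proof}
We begin with the upper bounds. We have $2\le\Lambda\le\lambda$, hence $\tau_r\le2^{-\Lambda}/4$, and $\gamma=\max\{\Lambda/r,\gamma_1\}\ge2$. We use Proposition~\ref{prop:first} if $\gamma=\Lambda/r$, and Proposition~\ref{prop:second} otherwise. In both cases, $E_k\le2^{-\Lambda}$ after $O(\Lambda(\log\gamma)/\gamma)$ steps. This suffices if $\Lambda=\lambda$.

If $\Lambda<\lambda$, then $Q\le2^\Lambda M$. Each sample has mass at least $1/Q$, so that by~\eqref{eq:threshold},
\[
|P_m^\perp w^m(\xi)|\le\sqrt Q\,\sigma_{M+1}(w^m)\le2^\Lambda(\norm{a_m}+\tau_r).
\]
Thus~\eqref{eq:hyp_quadratic} holds with $\sigma=2^{-\Lambda}\le1/4$ and $y=0$. By Lemma~\ref{lem:quadratic} with $t=\tau_r$, the error is at most $\delta$ after $\lceil\log\lambda\rceil$ further steps. This proves the upper bound in~\eqref{eq:main}. The upper bound in~\eqref{eq:fixed_rank} is Proposition~\ref{prop:first} with $\Lambda=\lambda$.

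We turn to the lower bounds. By~\eqref{eq:single}, a number of steps of order $\log\lambda$ is necessary. Let
\[
l=\lfloor\log\gamma\rfloor\ge1,\qquad n=\Bigl\lfloor\frac{\Lambda}{(1+C_\kappa)\gamma}\Bigr\rfloor\le r.
\]
If $n=0$, then $\Lambda(\log\gamma)/\gamma\le(1+C_\kappa)\log\lambda$, and there is nothing more to prove. If $n\ge1$, then $\Lambda>\gamma\ge2$. Therefore $\Lambda=\min\{\lambda,\log(Q/M)\}$ and $\gamma\ge\log(\Lambda M/r)\ge\log(nM/r)$. The integer $D$ of Proposition~\ref{prop:chain} then satisfies
\[
n\log D\le n(1+C_\kappa)\gamma\le\Lambda.
\]
The corresponding problem has at most $Q$ samples, and $E_k>\delta$ for $k\le nl$. Since $nl\ge\Lambda(\log\gamma)/(4(1+C_\kappa)\gamma)$, the worse of this problem and the single-sample problem gives~\eqref{eq:main}.

For~\eqref{eq:fixed_rank}, we may assume that $\lambda\ge2C_\kappa r$. We take $n=r$ and $l=\lfloor\log(\lambda/(C_\kappa r))\rfloor$. Then $r\log D\le r\log M+\lambda\le2\lambda$, so that $E_k>\delta$ for $k\le rl$.
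\end{proof}

For $Q=\infty$, $M=2r$ and $r\ge\lambda/\log\lambda$, we have $\gamma=\log(2\lambda)$. The number of iterations is then of order $\lambda\log\log\lambda/\log\lambda$ as $\delta\to0$, which is only slightly better than linear convergence.

\subsection{Truncation with quadratic tolerances}

We now drop the bound on the ranks. Fix $\rho\in(0,1/4]$, and let $S_k$ be the projector on the smallest number of leading singular vectors of $w^k$ such that
\begin{equation}
\label{eq:tolerance}
\norm{w^k-S_kw^k}\le\varepsilon_k,\qquad\text{where }\rho E_k^2\le\varepsilon_k\le E_k^2/4.
\end{equation}
The tolerance suggested by~\cite[Theorem~5.1]{GN}, a small multiple of the squared residual norm, has this form whenever the residual norm is comparable to the error. This is the case for~\eqref{eq:model}.

\begin{theorem}
\label{th:tolerance}
For any tolerance rule satisfying~\eqref{eq:tolerance}, the largest number of iterations over all problems satisfying (A1) and (A2) is $(\frac12+o(1))(\log\lambda)^2$ as $\delta\to0$.
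\end{theorem}

\begin{proof}
We have $e_{k+1}\le\kappa e_k^2+t_k$, where $t_k=|w^k-S_kw^k|$ satisfies $\norm{t_k}\le E_k^2/4$. Since $E_0\le1$, this gives $E_{k+1}\le E_k/2$. Fix $k$, and let $y_0=e_k$, $y_{i+1}=\kappa y_i^2$ and $z_i=(e_{k+i}-y_i)_+$. Then $y_i\le(2\kappa)^{2^i-1}e_k$, $z_0=0$ and $z_{i+1}\le4\kappa z_i+t_{k+i}$. Hence
\[
E_{k+i}\le(2\kappa)^{2^i-1}E_k+E_k^2/2.
\]
In particular, $E_k\le2^{-2^j}$ implies $E_{k+j+1}\le2^{-2^{j+1}}$. As $E_1\le1/2$, at most $1+J(J+1)/2$ steps are needed, where $J=\lceil\log\lambda\rceil$.

For the lower bound, fix an integer $p$ with $2^p\theta\ge4/\rho$. Let $\nu_j=p(j-1)2^j$, so that $\nu_{j+1}=2\nu_j+p2^{j+1}$. We take $H=\bR^n$ with its canonical basis $(h_j)$, and groups $B_1,\dots,B_n$ of equally weighted samples with $\#B_j=4^{\nu_n-\nu_j}$. Their masses satisfy $4^{-\nu_j}/2\le\mu_j\le4^{-\nu_j}$ and $\mu_{j+1}<\mu_j/4$. We use~\eqref{eq:model} with $u=h_j$ and $g=-h_j$ on $B_j$. By~\eqref{eq:model_step}, $\cC(w^k)$ is diagonal, with $j$-th entry in $[\mu_j/4,\mu_j]$. The singular vectors of $w^k$ are therefore $h_1,\dots,h_n$, in this order, and $\tau_j(w^k)\le2\cdot2^{-\nu_{j+1}}$.

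Let $k_j=j(j-1)/2$, and suppose that $u^{k_j}=0$ on $B_j$, which is true for $j=1$. For $k_j\le k\le k_{j+1}$, Lemma~\ref{lem:persistence} gives
\[
\varepsilon_k\ge\rho E_k^2\ge\frac\rho2\,4^{-\nu_j}\theta^{2^{j+1}}
=\frac\rho2\,(2^p\theta)^{2^{j+1}}2^{-\nu_{j+1}}\ge2\cdot2^{-\nu_{j+1}}.
\]
At most $j$ singular vectors are kept at these steps, so $u^{k_{j+1}}=0$ on $B_{j+1}$ if $j<n$. By induction, $E_k^2>2^{-\nu_{n+1}}$ for all $k\le n(n+1)/2$. The largest $n$ with $\nu_{n+1}\le2\lambda$ is $(1+o(1))\log\lambda$.
\end{proof}

\section{Truncation with reweighted samples}
\label{sec:weighted}

In this section, we recover the count of Newton's method with any rank $M\ge2r$. The starting point is the estimate $\norm{a_k}_q\le\kappa\norm{e_k}_{2q}^2$, whose constant does not depend on $Q$. It suggests truncating the last iterate in $L^2$, the previous one in $L^4$, the one before in $L^8$, and so on. The exponents are those of a Moser iteration~\cite{Moser}, taken in reverse order. We do not truncate in $L^\infty$ throughout, because a small $\tau_r$ does not make $u$ uniformly close to a subspace of dimension $r$.

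\subsection{Computation of the weights}

Convex relaxations for subspace approximation in $L^q$ are well known~\cite{DVTV}, and so is the use of weights to pass from $L^q$ to $L^2$~\cite{CP,WY}. The following construction is a simple variant of these ideas.

Let $w:\Xi\to H$ be bounded and $2\le q<\infty$. If $\rank w\le M$, let $P_q[w]$ be the orthogonal projector on the range of $w$. Otherwise, let $Z$ be a solution of
\begin{equation}
\label{eq:convex}
\min_{\norm Z_F^2\le r}\ \int|w-Zw|^q\rmd\mu .
\end{equation}
A solution exists, because the objective is convex and continuous and the ball is weakly compact. We set $\omega=|w-Zw|^{q-2}$, with $\omega=1$ if $q=2$, and we let $P_q[w]$ be the projector on $M$ leading singular vectors of $\sqrt\omega\,w$. If $w$ has rank $s$, then~\eqref{eq:convex} can be restricted to the range of $w$, and it becomes a convex problem over a Euclidean ball of $s\times s$ matrices.

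\begin{lemma}
\label{lem:weighted}
Let $M\ge2r$. For every orthogonal projector $\Pi$ of rank at most $r$,
\[
\norm{w-P_q[w]w}_q\le(2+\sqrt2)\norm{w-\Pi w}_q.
\]
\end{lemma}

\begin{proof}
We may assume that $\rank w>M$. Let $\cC=\cC(\sqrt\omega\,w)$. The gradient of the objective at $Z$ is $-q(I-Z)\cC$, so the optimality condition on the ball reads $(I-Z)\cC=tZ$ for some $t\ge0$. If $t=0$, the minimum, which equals $\operatorname{tr}((I-Z)\cC(I-Z)^*)$, is zero. Then $Z$ is the identity on the range of $w$, which contradicts $\norm Z_F^2\le r$. Hence $t>0$ and $Z=\cC(\cC+tI)^{-1}$.

It follows that $Z$ is positive semidefinite and that $P=P_q[w]$ projects on $M$ leading eigenvectors of $Z$. The remaining eigenvalues are at most $\sqrt{r/(M+1)}\le1/\sqrt2$. Therefore, pointwise,
\[
|(I-P)w|\le(1-1/\sqrt2)^{-1}|(I-Z)w|=(2+\sqrt2)|(I-Z)w|.
\]
We conclude by noting that $\Pi$ is admissible in~\eqref{eq:convex}.
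\end{proof}

\subsection{Convergence of the reweighted iteration}

Given a number of steps $K\ge1$, let $q_k=2^{K-k+1}$ and
\begin{equation}
\label{eq:ladder}
u^0=0,\qquad w^{k-1}=T(u^{k-1};\cdot),\qquad u^k=P_{q_k}[w^{k-1}]\,w^{k-1},\qquad1\le k\le K.
\end{equation}
All iterates have rank at most $M$, and the last truncation is the standard one.

\begin{theorem}
\label{th:weighted}
Assume (A1) and (A2), and let $M\ge2r$. The iteration~\eqref{eq:ladder} satisfies
\[
E_K\le4\max\{\tau_r,\,4^{-2^K}\}.
\]
In particular, if $0<\delta\le1/4$ and $\tau_r\le\delta/4$, then $K=\lceil\log\lambda\rceil$ gives $E_K\le\delta$.
\end{theorem}

\begin{proof}
Let $\varepsilon=\max\{\tau_r,4^{-2^K}\}$ and $\beta_k=\varepsilon^{2/q_k}$. Then $\beta_0\ge1/4$, $\beta_k=\beta_{k-1}^2$ and $\beta_K=\varepsilon$. Let $\Pi$ be the projector on $r$ leading singular vectors of $u$. Since $|u-\Pi u|\le1$,
\[
\norm{u-\Pi u}_{q_k}\le\tau_r^{2/q_k}\le\beta_k.
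\]
We show that $\norm{e_k}_{q_k}\le4\beta_k$. This holds for $k=0$, since $e_0\le1$. If it holds for $k-1$, then
\[
\norm{a_{k-1}}_{q_k}\le\kappa\norm{e_{k-1}}_{q_{k-1}}^2\le16\kappa\beta_k\le\beta_k/8,
\]
and Lemma~\ref{lem:weighted} gives
\[
\norm{e_k}_{q_k}\le\norm{a_{k-1}}_{q_k}+(2+\sqrt2)\bigl(\norm{a_{k-1}}_{q_k}+\beta_k\bigr)\le\frac{19+9\sqrt2}{8}\,\beta_k\le4\beta_k.
\]
For the last assertion, note that $4\cdot4^{-\lambda}=4\delta^2\le\delta$.
\end{proof}

By~\eqref{eq:single}, this count is optimal in the worst case among all iterations~\eqref{eq:iteration}, up to an additive constant depending on $\kappa$.

\begin{remark}
The increments need not be exact here. If $w^{k-1}$ is computed with a pointwise error at most $\beta_k/4$, the iterates stay in the ball of (A2), and the same induction gives $\norm{e_k}_{q_k}\le6\beta_k$. Hence $E_K\le6\varepsilon$.
\end{remark}

\section{An example with one Gaussian parameter}
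\label{sec:example}

The problems of Proposition~\ref{prop:chain} depend on $\delta$, and their samples are chosen adversarially. We show here that a single smooth problem with a standard distribution already separates the two truncations.

\subsection{Problem setting}

Let $\mu$ be the standard Gaussian measure on $\Xi=\bR$, with density $\psi$. Let $H=\bigoplus_{j\ge0}V_j$, where $V_j$ has an orthonormal basis formed by $h_j$ and $f_{j,m},f'_{j,m}$, $m\ge1$. Let $b_m$ be positive and proportional to $2^{-(\log m)^2}$, with $\sum_mb_m^2=1$. We define the unit vectors
\[
f_j(t)=\sum_{m\ge1}b_m\bigl(\cos(8\pi mt)f_{j,m}+\sin(8\pi mt)f'_{j,m}\bigr).
\]
Let $\chi:\bR\to[0,1]$ be smooth, supported in $(0,1)$ and equal to $1$ on $[1/4,1/2]$. We consider~\eqref{eq:model} with $u=g=0$ for $\xi<0$, and
\[
u(j+t)=\chi(t)h_j,\qquad g(j+t)=\chi(t)\,\frac{f_j(t)-h_j}{\sqrt2},\qquad j\ge0,\quad0\le t<1.
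\]
The functions $u$ and $g$ have bounded derivatives of all orders. The solution has very accurate low-rank approximations, since $\tau_r^2\le\mu([r,\infty))\le\exp(-r^2/2)$.

\subsection{Comparison of the two truncations}

\begin{proposition}
\label{prop:gaussian}
For this problem, there are $c,\delta_0>0$ depending only on $\kappa$ such that the following holds for $\delta\le\delta_0$. Every iteration with spectral truncations of rank at most $M\le2^{c\lambda^{1/4}}$ needs at least $c\sqrt\lambda\log\lambda$ steps. With $r=\lceil2\sqrt{\lambda+2}\rceil$ and $M=2r$, the standard truncation needs $\Theta(\sqrt\lambda\log\lambda)$ steps, whereas $\lceil\log\lambda\rceil$ steps of~\eqref{eq:ladder} suffice.
\end{proposition}

\begin{proof}
For the stated $r$, we have $\tau_r\le\delta/4$. The upper bounds then follow from Proposition~\ref{prop:first} and Theorem~\ref{th:weighted}.

For the lower bound, we apply Lemma~\ref{lem:masking} with
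\[
A=A_j:=[j+\tfrac14,j+\tfrac12],\quad B=[j+1,j+2),\quad V=V_{j+1},\quad F=\operatorname{span}\{f_{j,m}\}_{m\le M}.
\]
The functions $\cos(8\pi mt)$ are orthogonal on $[1/4,1/2]$, with squared norm $1/8$. We can thus take $\alpha=\psi(j+\frac12)b_M^2/16$ and $\beta=2\psi(j+1)$. Since $\psi(j+\frac12)/\psi(j+1)\ge\exp(j/2)$, the condition of the lemma holds as soon as
\[
j\ge C_1\bigl((\log M)^2+2^l\bigr),
\]
where $C_1$ depends only on $\kappa$. Let $J=\lfloor\sqrt\lambda/4\rfloor$ and $l=\lfloor\log(J/(2C_1))\rfloor$. If $c$ and $\delta_0$ are small enough, then $l\ge1$ and the condition holds for all $j\ge J$. Starting from $u^0=0$, we obtain $u^{(j-J)l}=0$ on $A_j$ for all $j\ge J$. By Lemma~\ref{lem:persistence}, for $k\le Jl$ and $\delta_0$ small enough,
\[
E_k^2\ge\tfrac14\psi(2J)\,\theta^{2^{l+1}}\ge\exp\bigl(-\lambda/8-O(\sqrt\lambda)\bigr)>\delta^2.
\]
Finally, $Jl$ is of order $\sqrt\lambda\log\lambda$, and $2r\le2^{c\lambda^{1/4}}$ for small $\delta$.
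\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under (A1) and (A2), for a solution within $\delta/4$ of rank $r\le M/2$, the worst-case number of iterations of Newton's method with rank-$M$ SVD truncation is given by~\eqref{eq:count} up to constant factors. It can be exponentially larger than without truncation, and no rule for selecting ranks up to $M$ avoids this. Reweighting the samples restores the count of Newton's method at the same rank, for any number of samples.

These results count outer iterations. They do not account for the cost of forming the increments or of solving~\eqref{eq:convex}. They are also consistent with the fast convergence observed in~\cite{GN}, where the parameter is bounded and the truncation uses a fixed tolerance of $10^{-12}$ with no bound on the rank. Two questions remain open: the sharp count for $r\le M<2r$, where only the lower estimate of Proposition~\ref{prop:chain} applies, and the possibility of reweighting when the increments are built from a few entries of the residual, as in~\cite{GN}.

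\end{document}
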